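\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\pr}[1]{\Pr[#1]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\NC}{\mathrm{NCPROB}}
\newcommand{\Prop}{\mathrm{PROP}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal sublinear-time calculation of p-values for Kolmogorov-Smirnov type statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The p-value of a Kolmogorov-Smirnov type statistic is the probability that $n$ uniform order
statistics cross a monotone boundary. We show that it can be computed accurately while reading
only a small part of the boundary. For arbitrary monotone boundaries, one-sided or two-sided,
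relative error $\epsilon$ is achieved in time $\min\{n,\sqrt{n/\epsilon}\}$ by a randomized
algorithm and in time $\min\{n,\sqrt{n}/\epsilon\}$ by a deterministic one, up to factors
polylogarithmic in $n$, $1/\epsilon$ and the reciprocal of the p-value.

Both running times are optimal up to these factors: we prove matching lower bounds, which hold
already for one-sided boundaries and additive error. For exact calculation, we lower the $O(n^2)$
operation count of Moscovich's one-sided algorithm to $O((n\log n)^{3/2})$ and allow two-sided
boundaries.

The randomized method solves the problem on a sparse grid and samples the remaining correction.
Its speed comes from the fact that a random walk, whatever its drift, approaches its minimum in
only a few places at each scale.
\end{abstract}

\begin{keyword}
Goodness-of-fit \sep Boundary crossing \sep Order statistics \sep Sublinear algorithms \sep
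Query complexity
\end{keyword}

\maketitle

\section{Introduction}

Let $U_{(1)}\le\cdots\le U_{(n)}$ be a sorted sample of $n\ge2$ independent $U[0,1]$ variables.
Given bounds $b_1\le\cdots\le b_n$ and $B_1\le\cdots\le B_n$ in $[0,1]$, we study the cost of
computing
\begin{align}\label{eq:problem}
  \NC:=\pr{\forall i:\ b_i\le U_{(i)}\le B_i}\qquad\text{and}\qquad p:=1-\NC .
\end{align}
A sample that violates one of the inequalities is said to \emph{cross}. The problem is
\emph{one-sided} if all the $b_i$ are zero. \citet{Moscovich2023} gave an exact $O(n^2)$ algorithm
for the one-sided problem.

It may seem that linear time is the most one could hope for, since there are $n$ bounds and they
need not follow any formula. Our main result shows that monotonicity alone allows much faster
algorithms.

We count operations on real numbers. Reading a bound, an arithmetic operation, a comparison,
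$\exp$, $\log$, rounding to an integer and drawing a $U[0,1]$ variable each cost one unit. The
notation $\Ot$ hides a fixed power of $\log(n/(\epsilon\tau))$.

\begin{theorem}\label{thm:upper}
Let $\epsilon,\tau\in(0,1/2]$. For any non-decreasing bounds, a number $\hat p$ with
$|\hat p-p|\le\epsilon p+\tau$ can be computed
\begin{enumerate}[(a)]
\item with probability at least $1-\tau$, in time $\Ot(\min\{n,\sqrt{n/\epsilon}\})$;
\item deterministically, in time $\Ot(\min\{n,\sqrt n/\epsilon\})$.
\end{enumerate}
\end{theorem}

The parameter $\tau$ enters the running time only through its logarithm, so this is a guarantee of
relative error (see Section~\ref{sec:small}). A fixed number of significant digits costs
$\Ot(\sqrt n)$, and relative error $n^{-1/2}$ costs $\Ot(n^{3/4})$. The running time remains
sublinear until $\epsilon$ is about $1/n$. Neither rate can be improved.

\begin{theorem}\label{thm:lower}
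There are constants $c,\epsilon_0,n_0>0$ such that the following holds for $n\ge n_0$ and
$0<\epsilon\le\epsilon_0$. Suppose that on every one-sided input with non-decreasing bounds, an
algorithm returns $p$ to within additive error $\epsilon$ with probability at least $2/3$. Then in
the worst case it reads at least $c\min\{n,\sqrt{n/\epsilon}\}$ bounds. If it is deterministic, it
reads at least $c\min\{n,\sqrt n/\epsilon\}$ bounds.
\end{theorem}

The quadratic running time can also be reduced when no error is allowed.

\begin{theorem}\label{thm:exact}
The two-sided probability \eqref{eq:problem} can be computed exactly with $O((n\log n)^{3/2})$
arithmetic operations and comparisons, given the roots of unity used by the FFT.
\end{theorem}

These are statements about operation counts. We have not implemented the algorithms, optimized the
logarithmic factors or analyzed their behavior in floating-point arithmetic.

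\subsection{Outline}
Section~\ref{sec:motivation} connects \eqref{eq:problem} to goodness-of-fit testing and
Section~\ref{sec:existing} discusses earlier work. Section~\ref{sec:background} collects facts
about uniform order statistics, which Section~\ref{sec:method} uses to prove
Theorem~\ref{thm:upper}. Theorems \ref{thm:lower} and \ref{thm:exact} are proved in Sections
\ref{sec:lower} and \ref{sec:exact}. An auxiliary algorithm for boundaries with few constraints is
given in \ref{app:sparse}.

\section{Motivation}\label{sec:motivation}

\subsection[p-value and power calculations]{$p$-value and power calculations}
Many tests of a continuous null distribution $F$ reject when some $F(x_{(i)})$ leaves an interval
$[b_i,B_i]$ determined by a threshold $s$. Their $p$-values have the form \eqref{eq:problem}. In
the standard examples the bounds are non-decreasing, and each one can be evaluated separately when
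it is needed.
\begin{itemize}
\item The Kolmogorov-Smirnov statistic has $b_i=i/n-s$ and $B_i=(i-1)/n+s$, truncated to $[0,1]$.
\item For the $M_n^+$ statistic of \citet{BerkJones1979}, $b_i$ is the $s$-quantile of $U_{(i)}$.
\item For Higher Criticism \citep{DonohoJin2004}, $b_i$ solves
$\sqrt n\,(i/n-u)/\sqrt{u(1-u)}=s$. The left side increases with $i$ and decreases with $u$, so
$b_i$ increases. Beyond the last index used by the statistic, $b_i$ is continued as a constant.
\end{itemize}
The power against a continuous alternative $F_1$ is obtained by applying $F_1\circ F^{-1}$ to the
bounds, which preserves their order.

\begin{remark}
Bounds that are not monotone can be replaced by $\max_{j\le i}b_j$ and $\min_{j\ge i}B_j$ without
changing $p$. This adds $O(n)$ operations. Without a promise of monotonicity that cost is
unavoidable, since a single $B_i=0$ may be hidden among ones.
\end{remark}

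\subsection[Small p-values]{Small $p$-values}\label{sec:small}
Suppose that $p>0$ is of unknown size. Run the algorithm with $\tau=1/16$, and keep squaring $\tau$
until $\hat p\ge4\tau/\epsilon$. All runs meet their guarantee with probability at least $0.9$, or
with certainty in the deterministic case. The stopping rule then implies $\tau\le\epsilon p$, so
the relative error is at most $2\epsilon$. The rule is met as soon as $\tau\le\epsilon p/10$. Hence
the running times of Theorem~\ref{thm:upper} hold with a hidden power of $\log(n/(\epsilon p))$.

\section{Existing methods}\label{sec:existing}

\subsection{One-sided boundaries}
Quadratic-time methods include the recursion of \citet{NoeVandewiele1968} and the integration
scheme of \citet{MNS2016}. The FFT-based algorithm of \citet{Moscovich2023} has the same
complexity, and in benchmarks it remains accurate for $n$ up to a million. Analytic approximations
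such as those of \citet{LiSiegmund2015} are cheaper. They apply to particular families of
boundaries, and their error cannot be reduced by further computation.

\subsection{Two-sided boundaries}
\citet{KS2001} propagate the distribution of a Poisson process in $O(n^3)$ operations, which
\citet{MoscovichNadler2017} reduced to $O(n^2\log n)$. The determinant of \citet{Steck1971} can be
evaluated in quadratic time \citep{MWGT2017}. For Kolmogorov-Smirnov tests on $m$ ordered
categories, \citet{Abraham2026} obtains the cost $O(mn)$ at a fixed $p$-value. We know of no
published sublinear algorithm for general monotone boundaries, and of no lower bounds like
Theorem~\ref{thm:lower}.

\subsection{Related techniques}
Correcting a coarse deterministic approximation by sampling is a standard way to reduce variance.
It gives optimal rates for integrating monotone functions, where randomization also helps
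\citep{Novak1992}. Mixture importance sampling for the probability of a union appears in
\citet{NaimanPriebe2001} and \citet{ABL2012}.

Our search for the minimum of a partly revealed path is modeled on \citet{GVM2018}, who bound the
expected number of near-optimal dyadic points of a standard Brownian motion. We need a bound that
allows an arbitrary drift and holds with overwhelming probability, and we prove it by a different
argument (Proposition~\ref{prop:nearmin}). The algorithm of \ref{app:sparse} uses local polynomial
expansions of a smooth kernel. This is the idea behind the fast Gauss transform
\citep{GreengardStrain1991}, which \citet{BroadieYamamoto2005} applied to barrier problems.

\section{Technical background}\label{sec:background}

In this section and the next, put
\begin{align}
  L:=\lceil C_0\log(n/(\epsilon\tau))\rceil,\qquad \Lambda:=L^3,\qquad \sigma:=e^{-L/4}.
\end{align}
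The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. We take the
constant $C_0$ so large that $n$, $1/\epsilon$, $1/\tau$ and each fixed polynomial in $L$ that
occurs below are at most $e^{L/100}$.

We assume $n>L^3$, since smaller $n$ will be handled directly. We also move each bound, when it is
read, to the nearest point of $[e^{-L},1-e^{-L}]$. This keeps the bounds monotone, makes their
logarithms finite and changes $p$ by at most $2ne^{-L}\le\sigma$.

\subsection{Splitting the sample at the median}
Let $k=\lceil n/2\rceil$ and $M=U_{(k)}$. The \emph{left half} of the sample is
$U_{(1)},\dots,U_{(k)}$. The \emph{right half} is $1-U_{(n)},\dots,1-U_{(k)}$, with the bounds
reflected accordingly. It consists of the first $n+1-k$ order statistics of the reflected sample,
and its bounds are again non-decreasing. Every definition made for the left half is also made for
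the right half, with $n+1-k$ and $1-M$ in place of $k$ and $M$.

By the representation of \citet{Renyi1953}, the variables
\begin{align}
  E_j:=j\log(U_{(j+1)}/U_{(j)}),\qquad 1\le j<k,
\end{align}
are independent standard exponentials. Let $\mathcal E$ be the collection of these variables from
both halves. Given $M$, the points on either side of $M$ form independent uniform samples, so
$\mathcal E$ is independent of $M$.

For $|x|\le1/2$ we have $\E e^{x(E_j-1)}\le e^{x^2}$. Chernoff's bound with parameter
$1/(2\sqrt\ell)$ therefore gives, for any $c_1,\dots,c_\ell\in[0,1]$,
\begin{align}\label{eq:chernoff}
  \Pr\Big[\Big|\sum_{j=1}^\ell c_j(E_j-1)\Big|>t\sqrt\ell\Big]\le3e^{-t/2}.
\end{align}

\begin{definition}
Let $W_i:=\log(nU_{(i)}/i)$. The sample is \emph{regular} if, in both halves,
\begin{align}\label{eq:regular}
  |W_{i'}-W_i|\le\Lambda\sqrt{i'-i}\,/\,i\qquad\text{for all }1\le i<i'\le k .
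\end{align}
\end{definition}

The difference $W_{i'}-W_i$ equals $\sum_{j=i}^{i'-1}(E_j-1)/j$ plus a constant in $[0,1/i]$. So
regularity depends only on $\mathcal E$, and by \eqref{eq:chernoff},
\begin{align}\label{eq:irregular}
  \pr{\text{the sample is not regular}}\le3n^2e^{-(\Lambda-1)/2}\le e^{-\Lambda/3}.
\end{align}

\subsection{The density of one order statistic}
For $i\le n/2+1$, let $f_i$ be the density of $X_i:=\sqrt i\,W_i$, and let
\begin{align}
  R_i:=\big[-L,\ \sqrt i\log(1+L/\sqrt i)\big].
\end{align}
The length $|R_i|$ lies between $L$ and $2L$.

\begin{lemma}\label{lem:density}
\begin{enumerate}[(a)]
\item $\pr{X_i\notin R_i}\le2e^{-L/3}$.
\item If $x\in R_i$ and $I\subset[x-3/L,x+3/L]$ is an interval of length $1/L$, then
$f_i(x)\le e^{39}L\pr{X_i\in I}$.
\item $f_i\ge e^{-27L^2}$ on $R_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $y=L/\sqrt i$. Then $X_i\in R_i$ means $ie^{-y}\le nU_{(i)}\le i(1+y)$. By the binomial
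Chernoff bounds, the two ways of failing have probabilities at most $\exp(-i(e^{-y}-1+y))$ and
$\exp(-iy^2/(2+2y))$. Since $e^{-y}-1+y\ge y^2/(2+2y)$ and $iy^2/(2+2y)\ge L/3$, part (a) follows.

With $u=(i/n)e^{x/\sqrt i}$ we have
\begin{align}\label{eq:density}
  f_i(x)=\sqrt i\binom ni u^i(1-u)^{n-i},\qquad
  (\log f_i)'(x)=\frac{\sqrt i\,(1-e^{x/\sqrt i})}{1-u}.
\end{align}
Let $x$ be within distance $1$ of $R_i$. Then
\[
  1-\frac{L+1}{\sqrt i}\le e^{x/\sqrt i}
  \le\Big(1+\frac L{\sqrt i}\Big)\Big(1+\frac2{\sqrt i}\Big)\le1+\frac{3L+2}{\sqrt i}.
\]
As $n>L^3$, this gives $u\le3/4$ and $|(\log f_i)'(x)|\le13L$, which proves (b). By (a),
$f_i\ge1/(4L)$ somewhere in $R_i$. The same derivative bound now gives (c).
\end{proof}

\subsection{Revealing a sample on demand}\label{sec:lazy}
Put $U_{(0)}=0$ and $U_{(n+1)}=1$. Suppose that some order statistics have been revealed, and let
$l<i<r$ be the revealed indices nearest to an unrevealed index $i$. The conditional law of
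$U_{(i)}$ is that of
\[
  U_{(l)}+(U_{(r)}-U_{(l)})\cdot\mathrm{Beta}(i-l,r-i).
\]
Such a Beta variable can be drawn in expected time $O(1)$, uniformly in its parameters
\citep[Ch.~IX]{Devroye1986}. By keeping the revealed indices in a balanced search tree, we can
reveal adaptively chosen order statistics in expected time $O(\log n)$ each.

\section{Proposed algorithm}\label{sec:method}

We keep the constraints on a geometric grid of ratio $1+\theta$ and compute the crossing
probability of this sparse boundary in time $\Ot(1/\theta)$. The omitted constraints contribute a
fraction $\Ot(\theta\sqrt n)$ of $p$. The deterministic algorithm makes this fraction smaller than
$\epsilon$. The randomized algorithm estimates it from $N=\Ot(n\theta^2/\epsilon^2)$ samples, which
we show how to process in total time $\Ot(N+\sqrt{nN})$. The two costs balance at
$\theta=\sqrt{\epsilon/n}$.

\subsection{Passing to a sparse grid}
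We need a solver whose cost is governed by the number of constraints and depends on the sample size
only logarithmically. It is constructed in \ref{app:sparse}.

\begin{proposition}\label{prop:sparse}
Let $1\le m\le4n$ and $0<\delta\le1/2$. The probability that $m$ given inequalities of the forms
$U_{(i)}\le t$ and $U_{(i)}\ge t$ all hold can be computed deterministically, with additive error
at most $\delta$, in time $m\log^{O(1)}(n/\delta)$.
\end{proposition}

\begin{definition}
For $0<\theta\le1$, the grid $G(\theta)$ in the left half starts at $1$, and the successor of
$g<k$ is $\min\{k,\ g+\max(1,\lfloor\theta g\rfloor)\}$. The right half has a grid of the same
form.
\end{definition}

The grid $G=G(\theta)$ has $O(\theta^{-1}\log n)$ points. An index $i\notin G$ lies between
consecutive grid points $g<i<g'$ with $g'-g\le\theta g$. Let $p_G$ be the probability of crossing
at a grid index, in either half.

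The left half satisfies its constraints exactly when $T^-\le\log M\le T^+$, where
\begin{align}\label{eq:thresholds}
  T^-:=\max_{i\le k}\log\frac{b_iM}{U_{(i)}},\qquad T^+:=\min_{i\le k}\log\frac{B_iM}{U_{(i)}} .
\end{align}
Define $T_G^\pm$ by restricting $i$ to $G$. Counting both halves, we have eight \emph{thresholds},
all functions of $\mathcal E$. They determine
\[
  \psi:=\pr{\text{crossing}\mid\mathcal E},\qquad
  \psi_G:=\pr{\text{crossing at a grid index}\mid\mathcal E}.
\]
Each of these is the probability that $M$ falls outside an interval. Also $\E\psi=p$ and
$\E\psi_G=p_G$.

\begin{proposition}\label{prop:coarse}
Let $\eta:=8e^{39}L\Lambda\theta\sqrt n$. Every regular sample satisfies
$0\le\psi-\psi_G\le\eta(\psi+\sigma)$.
\end{proposition}
\begin{proof}
The first inequality is clear. If $\theta<1/n$ then $G$ contains every index, so assume
$\theta\ge1/n$. For $g<i<g'$ as above, \eqref{eq:regular} gives
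\[
  \log(U_{(g')}/U_{(g)})\le\log(g'/g)+\Lambda(g'-g)/g\le2\Lambda\theta .
\]
Since $B_i\ge B_g$ and $b_i\le b_{g'}$, it follows that $T_G^+-T^+$ and $T^--T_G^-$ lie in
$[0,2\Lambda\theta]$.

A sample that crosses, but not on the grid, satisfies $\log M\in(T^+,T_G^+]$ or one of three
analogous conditions. Fix $\mathcal E$. The first condition places $X_k$ in an interval $S$ of
length at most $2\Lambda\theta\sqrt n$. If $x\in S$, then every value of $X_k$ in $[x,x+1/L]$
produces a crossing. So Lemma~\ref{lem:density}(b) gives $f_k\le e^{39}L\psi$ on $S\cap R_k$, and
\[
  \pr{X_k\in S\mid\mathcal E}\le2e^{39}L\Lambda\theta\sqrt n\,\psi+2e^{-L/3}.
\]
The other three conditions are treated alike, using $[x-1/L,x]$ for lower thresholds. Add the four
bounds and note that $8e^{-L/3}\le\eta\sigma$.
\end{proof}

\subsection{Sampling the correction}
To estimate $p-p_G$ on the scale of $p$, we sample from a law under which crossings are not rare.
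Call the points of $G((L\Lambda)^{-2})$ in the two halves \emph{anchors}. Their number $J$ is
$\Ot(1)$. A sample is \emph{typical} if $X_a\in R_a$ for every anchor $a$.

Let $Q$ be the following law. Choose an anchor $a$ uniformly, draw $X_a$ uniformly from $R_a$, and
draw the rest of the sample from its usual conditional law given $X_a$. The density of $Q$ with
respect to the original law is
\begin{align}
  w=\frac1J\sum_a\frac{\mathbf 1(X_a\in R_a)}{|R_a|\,f_a(X_a)} .
\end{align}
By Lemma~\ref{lem:density}(c), $w\le e^{27L^2}$. Since $\Lambda=L^3$, every event $A$ satisfies
\begin{align}\label{eq:transfer}
  \pr{A}\le2e^{-\Lambda/3}\quad\Longrightarrow\quad Q(A)\le\sigma .
\end{align}
Our estimator of the correction is
\begin{align}\label{eq:Y}
  Y:=\mathbf 1(\text{the sample is regular, is typical and crosses})\cdot
  \frac{\psi-\psi_G}{(\psi+\sigma)\,w}.
\end{align}
The algorithm will not test regularity, because \eqref{eq:irregular} and \eqref{eq:transfer} show
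that it is very unlikely to meet an irregular sample.

\begin{proposition}\label{prop:estimator}
We have $|\E_QY-(p-p_G)|\le2\sigma$ and $0\le Y\le CJL^2\eta\,(p+\sigma)$.
\end{proposition}
\begin{proof}
Typical samples have $w>0$. Thus $\E_QY$ is the integral of $(\psi-\psi_G)/(\psi+\sigma)$, under
the original law, over the event in \eqref{eq:Y}. This fraction lies in $[0,1]$. Dropping the
conditions of regularity and typicality changes the integral by at most
$e^{-\Lambda/3}+2Je^{-L/3}\le\sigma$. Conditioning on $\mathcal E$, what remains is
\[
  \E\Big[\psi\,\frac{\psi-\psi_G}{\psi+\sigma}\Big]
  =p-p_G-\sigma\,\E\Big[\frac{\psi-\psi_G}{\psi+\sigma}\Big].
\]
This proves the first claim.

For the second, fix a regular, typical sample that crosses, say by $U_{(i)}>B_i$ in the left half.
Let $a$ be the last anchor with $a\le i$, and let $x$ be the value of $X_a$ in this sample. Since
$i-a\le a/(L\Lambda)^2$, every regular sample has $|\sqrt a\,W_i-X_a|\le1/L$. Hence in every
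regular sample with $X_a\ge x+2/L$, the value of $W_i$ is at least as large as in the fixed sample,
and so there is a crossing. By \eqref{eq:irregular},
\[
  \pr{x+2/L\le X_a\le x+3/L}\le p+\sigma .
\]
Lemma~\ref{lem:density}(b) now gives $1/w\le J|R_a|f_a(x)\le CJL^2(p+\sigma)$. A crossing of a
lower bound is handled with the interval $[x-3/L,x-2/L]$, and the right half is symmetric.
Proposition~\ref{prop:coarse} bounds the remaining factor of $Y$ by $\eta$.
\end{proof}

\subsection{Finding the thresholds}
Each threshold is an extremum of about $n/2$ terms. The next proposition will let us discard almost
all of them without looking.

\begin{proposition}\label{prop:nearmin}
Consider a walk with $V_0=0$ and at most $n$ steps $V_i-V_{i-1}=d_i+\chi c_iE_i$. Here
$d_i\in\mathbb R$, $c_i\in[1/2,1]$ and $\chi\in\{-1,1\}$ are arbitrary constants, and the $E_i$ are
independent standard exponentials. Divide the indices into consecutive blocks of size $\ell$, the
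last possibly shorter. With probability at least $1-e^{-\Lambda/2}$, at most $C\Lambda^5$ blocks
contain an index $i$ with $V_i\le\min_jV_j+8\Lambda\sqrt\ell$.
\end{proposition}
\begin{proof}
Put $D=8\Lambda\sqrt\ell$ and $r=(\Lambda D)^2=64\Lambda^4\ell$. Fix a level $y$, and kill the walk
at the first index where it is below $y$. A \emph{visit} is an index $i$, earlier than the killing
time, with $V_i\le y+2D$. We claim that from any starting index and position, the expected number
of blocks containing a visit is at most $C\Lambda^4$.

Let $I$ be a block whose first index $l$ is at least $r$ steps after the start, and let
$\Gamma=E_{l-r+1}+\dots+E_l$. This Gamma variable is independent of the proportions $E_j/\Gamma$ of
its summands and of all the other steps. Let $A$ be the event that $I$ contains a visit and
$|\Gamma-r|\le\Lambda\sqrt r=r/D$.

On $A$, replace $\Gamma$ by $\Gamma-5\chi D$, keeping the proportions and the other steps fixed.
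The walk is unchanged up to index $l-r$, and it is lowered by at least $5D/2$ from index $l$ on.
The new walk is therefore killed at an index in $(l-r,\max I]$.

The logarithm of the density of $\Gamma$ has derivative $(r-1)/x-1$. For $|x-r|\le r/D+5D$ this is
at most $3/D$ in absolute value, so the shift changes the density by a factor of at most $e^{15}$.
Together with \eqref{eq:chernoff}, this gives
\[
  \pr{I\text{ contains a visit}}
  \le e^{15}\,\pr{\text{the killing time is in }(l-r,\max I]}+3e^{-\Lambda/2}.
\]
An index belongs to at most $r/\ell+2$ of the ranges $(l-r,\max I]$, and at most $r/\ell+2$ blocks
are too close to the start for this argument. Summing over the blocks proves the claim.

By Markov's inequality there is an integer $K\le C\Lambda^4$ such that, from any start, $K$ or more
blocks are visited with probability at most $1/e$. Apply the strong Markov property at the first
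visit to the $K$-th visited block, the $2K$-th, and so on. It shows that $\Lambda K$ or more blocks
are visited with probability at most $e^{-\Lambda}$.

It remains to choose $y$. With probability at least $1-ne^{-\Lambda}$, all the $E_i$ are at most
$\Lambda$. In that case $\lfloor\min_jV_j\rfloor$ belongs to a deterministic set of at most
$2n\Lambda+2$ integers. When $y=\lfloor\min_jV_j\rfloor$ the walk is never killed, and every index
with $V_i\le\min_jV_j+D$ is a visit. A union bound over the possible levels gives a failure
probability of at most $(n+2n\Lambda+2)e^{-\Lambda}\le e^{-\Lambda/2}$.
\end{proof}

\begin{proposition}\label{prop:search}
Given the grid $G$, there is a procedure with the following guarantee for $N$ independent samples
from $Q$. With probability at least $1-N\sigma$, all the samples are regular and it finds all their
thresholds exactly, using $\Ot(N)$ revealed order statistics and $\Ot(N+\sqrt{nN})$ further
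operations.
\end{proposition}
\begin{proof}
Replace each $B_i$ by its value at the first grid point $\ge i$, and each $b_i$ by its value at the
last grid point $\le i$. The new bounds are non-decreasing, each can be read in time $O(\log n)$,
and their thresholds are $T_G^\pm$. So it suffices to treat \eqref{eq:thresholds}.

Split $\{1,\dots,k\}$ into the $O(\log n)$ ranges $[q,2q)\cap[1,k]$, where $q$ is a power of two.
On each range we must minimize $V_i=\phi_i+S_i$, where
\[
  (\phi_i,S_i)=\big(q\log(nB_i/i),\,-qW_i\big)\quad\text{or}\quad
  (\phi_i,S_i)=\big(-q\log(nb_i/i),\,qW_i\big).
\]
Monotonicity of the bounds gives $\phi_{i+1}\ge\phi_i-1$ in the first case and
$\phi_i\ge\phi_{i+1}-1$ in the second. In a regular sample,
$|S_{i'}-S_i|\le\Lambda\sqrt{|i'-i|}$.

For a power of two $\ell\le q$, a \emph{block of size $\ell$} is a non-empty intersection $I$ of
the range with some $[j\ell,(j+1)\ell)$. Choose $O(\sqrt\ell)$ indices of $I$, including both
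endpoints, with gaps at most $\lceil\sqrt\ell\,\rceil$. Let $\mu_I$ be the minimum of $\phi$ over
these indices. In both cases $0\le\mu_I-\min_I\phi\le\sqrt\ell$. The number $\mu_I$ does not depend
on the sample, so we compute it when it is first needed and store it for later samples. In a
regular sample, $v_I:=\mu_I+S_{\min I}$ satisfies
\begin{align}\label{eq:vI}
  |v_I-\min\nolimits_IV|\le2\Lambda\sqrt\ell ,
\end{align}
and $v_I=\min_IV$ when $\ell=1$.

The search begins with the block of size $q$ active. At size $\ell>1$ it computes $v_I$ for the
active blocks, keeps those within $4\Lambda\sqrt\ell$ of the smallest value, and activates their
halves. At size $1$ it returns the smallest value. By \eqref{eq:vI}, a block containing a minimizer
is always kept, so the result is correct. Also by \eqref{eq:vI}, every kept block has
$\min_IV\le\min V+8\Lambda\sqrt\ell$.

Under the original law, $V_{i+1}-V_i$ is a constant plus $\mp(q/i)E_i$, with $q/i\in[1/2,1]$. So
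Proposition~\ref{prop:nearmin} applies to $V_i-V_q$. Take a union bound over the eight thresholds
and the $O(\log^2n)$ pairs $(q,\ell)$, and use \eqref{eq:irregular}. Outside an event of
probability at most $2e^{-\Lambda/3}$, the sample is regular and at most $C\Lambda^5$ blocks are
active at any stage. By \eqref{eq:transfer}, the exceptional event has $Q$-probability at most
$\sigma$.

Suppose that none of the $N$ samples is exceptional. Each then needs $\Ot(1)$ revealed values and
$\Ot(1)$ operations, apart from the computation of the $\mu_I$. For each threshold and each pair
$(q,\ell)$, that computation costs in total
\[
  \min\{q/\ell,\ C\Lambda^5N\}\cdot\Ot(\sqrt\ell)
  \le\sqrt{(q/\ell)\,C\Lambda^5N}\cdot\Ot(\sqrt\ell)=\Ot(\sqrt{nN}). \qedhere
\]
\end{proof}

\subsection{Total running time}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $n\le L^3$ or $\epsilon\le1/n$, apply Proposition~\ref{prop:sparse} to all $2n$ inequalities
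with $\delta=\tau$. This takes time $\Ot(n)$ and proves both parts. From now on assume that neither
condition holds.

For (b), choose $\theta$ so that $\eta=\epsilon$. Proposition~\ref{prop:coarse} and
\eqref{eq:irregular} give $0\le p-p_G\le\epsilon(p+\sigma)+\sigma$. The grid has
$\Ot(\min\{n,\sqrt n/\epsilon\})$ points. Compute $p_G$ to within $\sigma$ by
Proposition~\ref{prop:sparse}. The total error, including the initial adjustment of the bounds, is
at most $\epsilon p+C\sigma\le\epsilon p+\tau$.

For (a), take $\theta=\sqrt{\epsilon/n}$, so that $\eta=\Ot(\sqrt\epsilon)$. Compute $p_G$ to within
$\sigma$ in time $\Ot(\sqrt{n/\epsilon})$, and add the average of $N$ independent copies of $Y$. By
Proposition~\ref{prop:estimator}, a choice $N=\Ot(\eta^2/\epsilon^2)=\Ot(1/\epsilon)$, which does
not depend on $p$, makes the standard deviation of the average at most $\epsilon(p+\sigma)/20$. By
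Chebyshev's inequality, the error is at most $\epsilon p/2+C\sigma$ with probability at least
$0.99$.

To evaluate the copies of $Y$, generate the samples on demand as in Section~\ref{sec:lazy},
starting at the chosen anchor, and apply Proposition~\ref{prop:search}. It fails with probability
at most $N\sigma\le0.01$. Reveal also the $J$ anchors of each sample, which include $M$. The anchors
and thresholds tell us whether the sample is typical and whether it crosses.

In time $\Ot(1)$ we obtain $\psi$ and $\psi_G$ with additive error $e^{-L}$ from
Proposition~\ref{prop:sparse} with $m=2$. In the same time we obtain $w$ with relative error
$e^{-L}$ from \eqref{eq:density} and Stirling's series. Typical samples have $1/w\le CJL^2$ by
Lemma~\ref{lem:density}(b), so these errors change $Y$ by at most $CJL^2e^{-L}/\sigma\le\sigma$.

Since $\epsilon>1/n$, we have $N+\sqrt{nN}=\Ot(\sqrt{n/\epsilon})$. Abort the run if it exceeds a
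suitable time limit of this order. By Markov's inequality for the time spent drawing Beta
variables, the run ends in time and has error at most $\epsilon p+\tau$ with probability at least
$0.9$. The median of $O(\log(1/\tau))$ independent runs fails with probability at most $\tau$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We hide small notches in a linear boundary. Their effect is measured with the following result
\citep[Theorem~1]{Ford2008}. Let $\zeta_1\le\dots\le\zeta_r$ be the order statistics of $r\ge1$
uniform variables. Uniformly in $u,v>0$ with $z:=u+v-r>0$,
\begin{align}\label{eq:ford}
  \pr{\forall j:\ \zeta_j\ge(j-u)/v}=1-e^{-2uz/r}+O\big((u+z)/r\big).
\end{align}

Start from $B_j=\min\{1,(j+\sqrt n)/n\}$ and put $D_j=j+\sqrt n-nU_{(j)}$. The constraint at $j$
reads $D_j\ge0$, and we have $D_0=\sqrt n$ and $D_{n+1}=\sqrt n+1$. Let $t$ be a level, let
$x,y>0$, and let $l'=l+r+1$. Given $D_l=t+x$ and $D_{l'}=t+y$, the $r$ intermediate points are
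uniform on an interval of length $v/n$, where $v=r+1+x-y$. Reflecting this interval and applying
\eqref{eq:ford} with $u=y$ gives
\begin{align}\label{eq:bridge}
  \pr{D_j\ge t\text{ for }l<j<l'\mid D_l,D_{l'}}=1-e^{-2(x+1)y/r}+O\big((x+y+1)/r\big).
\end{align}

Let $h$ be an integer with $h_0\le h\le c_0\sqrt n$, where $h_0$ is a large constant and $c_0$ a
small one. In $[n/4,3n/4]$ choose $\nu=\lfloor n/(10h^2)\rfloor$ disjoint \emph{windows} of $4h^2$
consecutive indices. Divide the second quarter of each window into $h$ \emph{slots} of $h$
consecutive indices.

A \emph{notch} in the slot $(i-h,i]$ replaces all the bounds in that slot by $B_{i-h}$. This keeps
the sequence non-decreasing. The constraints in the slot become $D_j\ge h-(i-j)$. We consider
inputs with at most one notch per window.

\begin{lemma}\label{lem:notch}
Adding a notch to a window that has none increases $p$ by at least $\gamma:=c\,h^3/n^{3/2}$,
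whatever the notches in the other windows.
\end{lemma}
\begin{proof}
Let $i$ be the last index of the slot and put $i_\pm=i\pm h^2$. Both $i_-$ and $i_+$ lie in the
same window as $i$. Consider the event
\begin{gather*}
  D_i\in[h/2,h),\qquad D_{i_-},D_{i_+}\in[2h,3h],\\
  D_j\ge0\ \text{ for }i_-<j<i_+,\qquad D_j\ge h\ \text{ for }j\notin[i_-,i_+].
\end{gather*}
On this event the sample crosses the new boundary but not the old one.

The variables $nU_{(j)}$ are distributed as partial sums of $n+1$ standard exponentials conditioned
on a total of $n$. So the joint density of $(D_{i_-},D_i,D_{i_+})$ is a product of four Gamma
densities, with shapes $i_-$, $h^2$, $h^2$ and $n+1-i_+$, divided by a number of order $n^{-1/2}$.
On the box in the first line of the event, each Gamma density is evaluated within three standard
deviations of its mean. The joint density there is thus at least $c/(h^2\sqrt n)$, and the box has
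probability at least $ch/\sqrt n$.

Given these three values, the four stretches between $0,i_-,i,i_+,n+1$ are independent. For each
inner stretch, \eqref{eq:bridge} with $t=0$ gives a probability of at least $c-C/h$. For each outer
stretch, \eqref{eq:bridge} with $t=h$ gives at least $(ch-C)/\sqrt n$. For large $h_0$ the product
of the five bounds is at least $c(h/\sqrt n)^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_1$ be a large constant. Both choices of $h$ below satisfy $h\le c_0\sqrt n$ when
$\epsilon_0$ is small and $n_0$ is large. Taking $c_0$ small makes $\nu$ as large a constant as we
need.

\emph{Deterministic algorithms.} Take $h=\max\{h_0,\lceil C_1\epsilon\sqrt n\rceil\}$ and run the
algorithm on the input without notches. If it reads fewer than $\nu h/2$ bounds, then at least
$\nu/2$ windows have an unread slot. Place a notch in one such slot of each of these windows. The
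output is unchanged, while $p$ increases by at least $\gamma\nu/2\ge ch/\sqrt n>2\epsilon$. This is
a contradiction, so the algorithm reads at least $\nu h/2\ge cn/h$ bounds.

\emph{Randomized algorithms.} Take $h=\max\{h_0,\lceil C_1\sqrt{\epsilon n}\rceil\}$. Independently
in each window, place a notch with probability $1/2$, in a uniformly chosen slot. By averaging over
the random choices of the algorithm, it suffices to show that a deterministic algorithm with at
most $\nu h/100$ reads succeeds on this random input with probability less than $2/3$.

A read reveals only whether one slot holds a notch. Given the answers so far, the windows are
independent. In a window where $j$ slots have been inspected and all were empty, each other slot
holds the notch with probability $1/(2h-j)\le1/h$. So the expected number of notches found is at
most $\nu/100$, and with probability at least $0.96$ at most $\nu/4$ are found.

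At the end of the run, call a window \emph{open} if no notch was found in it and at most $h/2$ of
its slots were inspected. At most $\nu/50$ windows fail the second condition. Hence, with
probability at least $0.96$, at least $\nu/2$ windows are open. Condition on a run with this
property, which fixes the output.

An open window has a notch with conditional probability $\pi=(h-j)/(2h-j)\in[1/3,1/2]$. Generate its
state by choosing a uniform uninspected slot, marking the window with probability $2\pi$, and, if it
is marked, placing a notch in that slot according to a fair coin. With probability at least $0.99$,
at least $\nu/4$ windows are marked. Condition on everything except their coins.

We now use the antichain argument of \citet{Erdos1945}. By Lemma~\ref{lem:notch}, the coin outcomes
for which $p$ lies in a given half-open interval of length $\gamma$ form an antichain. By Sperner's
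theorem they have probability at most $2/\sqrt\nu$. The success probability is therefore at most
\[
  0.05+\Big(\frac{2\epsilon}{\gamma}+1\Big)\frac{2}{\sqrt\nu}.
\]
Since $\gamma\sqrt\nu\ge ch^2/n\ge cC_1^2\epsilon$, this is below $2/3$ when $C_1$ and $\nu$ are
large. So more than $\nu h/100\ge cn/h$ reads are needed. Substituting the two values of $h$ gives
the stated bounds.
\end{proof}

\section{Exact calculation}\label{sec:exact}

Assume $b_i<B_i$ for all $i$, since otherwise $\NC=0$. The formula of \citet{Steck1971} states that
$\NC=n!\det(m_{ij})_{i,j=1}^n$, where
\[
  m_{ij}=\frac{\max(B_i-b_j,0)^{j-i+1}}{(j-i+1)!}\quad(j\ge i),\qquad m_{i,i-1}=1,
\]
and all other entries are zero. Expanding the leading principal minors along their last columns
gives $\NC=(-1)^nn!\,e_n$, where
\begin{align}\label{eq:steck}
  e_0=1,\qquad e_j=-\sum_{i=\iota(j)}^{j}e_{i-1}\frac{(B_i-b_j)^{j-i+1}}{(j-i+1)!}.
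\end{align}
Here $\iota(j):=\min\{i:B_i>b_j\}$ is non-decreasing in $j$.

Like \citet{Moscovich2023}, we advance many indices at a time. In that algorithm, a jump of $s$
indices includes a correction that costs $O(ns)$. The following two batch operations avoid such a
term.

\begin{lemma}\label{lem:batch}
Let $s\le n$ and $x_0,\dots,x_{s-1}\in\mathbb R$. Each of the following takes
$O(n\log n+s^2\log^2n)$ operations.
\begin{enumerate}[(a)]
\item Given a polynomial $P$ of degree at most $n$, compute the derivatives $P^{(u)}(x_u)$ for
$0\le u<s$.
\item Given $c_0,\dots,c_{s-1}$, compute $y_r=\sum_{u\le\min(r,s-1)}c_ux_u^{r-u}/(r-u)!$ for
$0\le r\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Multiplication, division with remainder and power series division in degree $d$ take $O(d\log d)$
operations \citep[Ch.~8--9]{GathenGerhard2013}.

For (a), build a balanced product tree with leaves $(x-x_u)^s$. Reduce $P$ modulo the root, which
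has degree $s^2$, and pass the remainders down the tree. Each of the $O(\log s)$ levels costs
$O(s^2\log s)$. The remainder at leaf $u$ has the same $u$-th derivative at $x_u$ as $P$, and this
derivative takes $O(s)$ operations to evaluate.

For (b), $r!\,y_r$ is the coefficient of $z^r$ in $\sum_uc_u\,u!\,z^u/(1-x_uz)^{u+1}$. Add these
fractions along a balanced tree. The result has degree $O(s^2)$, and one power series division
expands it to order $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Compute the $e_j$ in groups $[j_0,j_1]$ of at most $s=\lceil\sqrt{n/\log n}\,\rceil$ consecutive
indices. Every sum \eqref{eq:steck} in a group includes the range
$\mathcal C=\{i:\iota(j_1)\le i<j_0\}$, which may be empty. We maintain the numbers
\[
  a_r=\sum_{i\in\mathcal C,\ i\le r+1}e_{i-1}\frac{B_i^{r-i+1}}{(r-i+1)!},\qquad0\le r\le n .
\]
Both ends of $\mathcal C$ move to the right from one group to the next. Over the whole computation,
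its insertions and deletions therefore split into $O(n/s)$ batches of at most $s$ consecutive
indices. After a shift of $r$, the update for each batch is an instance of
Lemma~\ref{lem:batch}(b).

Let $P(x)=\sum_{r\le j_1}a_rx^{j_1-r}/(j_1-r)!$. By the binomial theorem, the part of the sum
\eqref{eq:steck} over $\mathcal C$ equals
\[
  \sum_{r\le j}a_r\frac{(-b_j)^{j-r}}{(j-r)!}=P^{(j_1-j)}(-b_j).
\]
One use of Lemma~\ref{lem:batch}(a) gives these values for the whole group.

The other terms have $\iota(j_0)\le i<\iota(j_1)$ or $j_0\le i\le j$. A group has at most
$s(\iota(j_1)-\iota(j_0))+s^2$ of them, so there are $O(ns)$ in all. We evaluate them directly, in
increasing order of $j$, with $O(\log n)$ operations each. The total cost is
\[
  O\Big(\frac ns\big(n\log n+s^2\log^2n\big)+ns\log n\Big)=O\big((n\log n)^{3/2}\big).\qedhere
\]
\end{proof}

\section{Conclusion}

Up to logarithmic factors, approximating the crossing probability of a monotone boundary to
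accuracy $\epsilon$ takes time $\min\{n,\sqrt{n/\epsilon}\}$ with randomization and
$\min\{n,\sqrt n/\epsilon\}$ without it. These rates are the same for one-sided and two-sided
boundaries, and for additive and relative error. Exact calculation is possible in
$O((n\log n)^{3/2})$ operations. We do not know whether the exponent $3/2$ is optimal.

\appendix

\section{Boundaries with few constraints}\label{app:sparse}

Here we prove Proposition~\ref{prop:sparse}. Let $H=\lceil C_2\log(n/\delta)\rceil$ for a large
constant $C_2$. Write $\|\cdot\|$ for the norm of $\ell^1(\mathbb Z)$, $\star$ for convolution and
$\pi_\lambda$ for the Poisson mass function with mean $\lambda$. Let $\xi$ be a Poisson process of
rate one, and put $\rho(\lambda)=H(1+\sqrt\lambda)$. Doob's inequality for
$\exp(\pm(\xi(t)-t)/(1+\sqrt\lambda))$ gives
\begin{align}\label{eq:doob}
  \Pr\Big[\sup_{t\le\lambda}|\xi(t)-t|>\rho(\lambda)\Big]\le2e^{1-H}.
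\end{align}
A \emph{piece} is a polynomial of degree less than $H$ multiplied by the indicator of a finite
interval of integers. Functions are stored as sums of pieces, which may overlap.

\begin{lemma}\label{lem:convolve}
Let $0<\lambda\le n$. Let $f$ be a sum of $r$ pieces, supported in two given intervals of length at
most $8\rho(\lambda)$. In time $(r+1)H^{O(1)}$ one can compute a sum of $O(H)$ pieces whose distance
from $f\star\pi_\lambda$ is at most $Ce^{-H}\|f\|$.
\end{lemma}
\begin{proof}
Divide $\mathbb Z$ into cells of $\omega=\max(1,\lfloor\sqrt\lambda\rfloor)$ consecutive integers,
and let $\Delta$ be the forward difference. On the cell starting at $a$, define
\[
  (\Pi g)(a+x)=\sum_{j<H}\binom xj\Delta^jg(a),\qquad0\le x<\omega .
\]
Then $\|\Pi g\|\le(2\omega)^H\|g\|$. The remainder in Newton's formula is
\[
  (g-\Pi g)(a+x)=\sum_{t=0}^{x-H}\binom{x-1-t}{H-1}\Delta^Hg(a+t).
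\]
It vanishes if $\omega=1$. In general, summing over $x$ and over the cells gives
$\|g-\Pi g\|\le(\omega^H/H!)\|\Delta^Hg\|$.

Now $\|\Delta\pi_\mu\|=\E|1-\xi(\mu)/\mu|\le\mu^{-1/2}$, and $\Delta^H\pi_\lambda$ is the $H$-fold
convolution of $\Delta\pi_{\lambda/H}$. For $g=f\star\pi_\lambda$ we conclude that
\[
  \|g-\Pi g\|\le\frac{H^{H/2}}{H!}\|f\|\le(e/\sqrt H)^H\|f\|\le e^{-H}\|f\|.
\]
Shift the two given intervals by $\lambda$, and keep only the cells within $\rho(\lambda)$ of them.
There are $O(H)$ such cells. By \eqref{eq:doob}, discarding the others adds an error of at most
$Ce^{-H}\|f\|$.

It remains to evaluate $g$ at $H$ points per cell. First apply the construction above to
$\pi_\lambda$ itself, with $H^2$ in place of $H$. This requires $H^{O(1)}$ Poisson probabilities to
$H^{O(1)}$ digits, which we obtain from exact factorials for small arguments and Stirling's series
for large ones. The result is a piecewise polynomial $\tilde\pi$ on $O(H^2)$ cells, with
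$\|\tilde\pi-\pi_\lambda\|\le Ce^{-H^2}$.

Replacing $g$ by $f\star\tilde\pi$ changes $\Pi g$ by at most
$C(2\omega)^He^{-H^2}\|f\|\le Ce^{-H}\|f\|$. Each value of $f\star\tilde\pi$ consists of $O(rH^2)$
sums of a polynomial over an interval of integers. Each such sum has a closed form that takes
$H^{O(1)}$ operations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Given $\xi(n)=n$, the jump times of $\xi$ in $(0,n]$ are distributed as the $nU_{(i)}$. This is the
reduction used by \citet{KS2001}. Up to a null event, each given inequality becomes a constraint
$\xi(t)\ge a$ or $\xi(t)\le a$, with $a$ an integer. A constraint at $t=0$ is vacuous or
impossible, so assume that all the times lie in $(0,n]$.

For $I=(s,s+\lambda]$, define
\[
  (K_If)(y)=\sum_{x\in\mathbb Z}f(x)\,
  \pr{\xi(s+\lambda)=y\text{ and the constraints in $I$ hold}\mid\xi(s)=x},
\]
where the process may be started at any integer. The operator $K_I$ is a contraction. If $I'$ and
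$I''$ are the first and second halves of $I$, then $K_I=K_{I''}K_{I'}$. The required probability is
$(K_{(0,n]}\mathbf 1_{\{0\}})(n)/\pi_n(n)$, and $\pi_n(n)\ge1/(e\sqrt n)$.

Let $\alpha_I$ be the maximum of $a-(t-s)$ over the constraints $\xi(t)\ge a$ in $I$. Let $\beta_I$
be the minimum of the same expression over the constraints $\xi(t)\le a$. An empty maximum is
$-\infty$ and an empty minimum is $+\infty$. With $\rho=\rho(\lambda)$, call a state $x$
\begin{itemize}
\item \emph{safe} if $\alpha_I+\rho<x<\beta_I-\rho$;
\item \emph{undecided} if it is within $\rho$ of $\alpha_I$ or of $\beta_I$;
\item \emph{lost} otherwise.
\end{itemize}
By \eqref{eq:doob}, except with probability $Ce^{-H}$, a path from a safe state satisfies all the
constraints in $I$ and a path from a lost state violates one.

The procedure $\Prop(I,f)$ approximates $K_If$. Its input is supported in two intervals of length
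at most $8\rho(\lambda)$.
\begin{enumerate}
\item If $\lambda\le e^{-H}$, treat the path as constant on $I$. Tabulate the $O(H)$ values of $f$,
delete those that violate a constraint in $I$, and return the rest as single-point pieces.
\item Otherwise, let $g$ be the result of Lemma~\ref{lem:convolve} for the safe part of $f$. If $I$
contains no constraint, return $g$.
\item Apply $\Prop(I',\cdot)$ to the undecided part of $f$. Restrict the result to the points within
$\rho$ of the undecided set shifted by $\lambda/2$, and call it $f'$. Return $g+\Prop(I'',f')$.
\end{enumerate}
Both recursive inputs are supported in two intervals of length at most
$4\rho(\lambda)\le8\rho(\lambda/2)$, as required. We call $\Prop((0,n],\mathbf 1_{\{0\}})$.

\emph{Running time.} The recursion has depth $O(H)$ and splits only intervals that contain a
constraint. So there are $O(mH)$ calls, and all the $\alpha_I,\beta_I$ are found in time $O(mH)$.
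An output has $O(H)$ more pieces than the output of its second recursive call, if there is one.
Every output therefore has $O(H^2)$ pieces.

Every input is the initial function or an earlier output, restricted to $O(H)$ sets that are each a
union of two intervals. The intersection of these sets is a union of $O(H)$ intervals. Hence every
input has $O(H^3)$ pieces, and the total time is $mH^{O(1)}$.

\emph{Error.} Let $\kappa_I$ be the supremum of $\|\Prop(I,f)-K_If\|/\|f\|$ over the permitted
inputs. If the call ends in step 1, then $\kappa_I\le Ce^{-H}$, because a jump in $I$ has
probability at most $e^{-H}$. The same bound holds in step 2, by Lemma~\ref{lem:convolve}.

In step 3, the safe part, the lost part and the restriction each contribute at most $Ce^{-H}\|f\|$,
by \eqref{eq:doob} and Lemma~\ref{lem:convolve}. The first recursive call contributes at most
$\kappa_{I'}\|f\|$, since $K_{I''}$ is a contraction. The second contributes at most
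$\kappa_{I''}(1+\kappa_{I'})\|f\|$. Thus
\[
  1+\kappa_I\le(1+Ce^{-H})(1+\kappa_{I'})(1+\kappa_{I''}).
\]
It follows that $\kappa_{(0,n]}\le(1+Ce^{-H})^{CmH}-1\le\delta/(10\sqrt n)$ when $C_2$ is large.
Dividing by $\pi_n(n)$, computed with relative error $e^{-H}$, gives the probability to within
$\delta$.
\end{proof}

\end{document}
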